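# An $O(n^{(k-1)/2})$ Approximation for Hypergraph Matching via Multilinear Forms

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching two $k$-uniform hypergraphs on $n$ points means optimizing a polynomial of degree $k$ over assignment matrices. Block coordinate ascent on the associated multilinear form increases the score monotonically, but this says nothing about the distance to the optimum. The best previous guarantee for general weights, due to Barvinok, is of order $n^{k/2}$. In this paper we give a polynomial time algorithm that approximates the largest absolute score within a factor $O(n^{(k-1)/2})$, for every fixed $k$ and arbitrary real weights. For affinity tensors of rank $r$ the factor is $O(\sqrt{r\,n^{k-1}})$. The algorithm combines an initialization, after which a single block update suffices, with a passage from multilinear forms to matchings that needs no convexity and loses only a constant. The exponent $(k-1)/2$ is optimal for every $k\ge2$ unless weakly correlated random hypergraphs can be distinguished from independent ones in polynomial time.

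## 1. Introduction

Correspondence problems between two point sets are often posed as graph or hypergraph matching. One assigns an affinity to each pair of $k$-tuples and looks for a one-to-one map with the largest total affinity. The problem is NP-hard for $k\ge2$, so one would like to know how close to the optimum an efficient method can get. The available answers differ between second order and higher order problems.

For second order problems given by two nonnegative weight matrices, Nagarajan and Sviridenko [14] obtained the ratio $O(\sqrt n\log^2 n)$. Makarychev, Manokaran and Sviridenko [11] improved it to $O(\sqrt n)$ by rounding a linear program. Both results rely on nonnegativity.

The higher order methods used in computer vision, such as marginalization [19] and tensor power iteration [6], come without approximation guarantees. Nguyen, Gautier and Hein [15] proposed to optimize the multilinear form of the score, one linear assignment problem at a time. They lift the tensor and make the score convex, which gives monotonic ascent. The lifting was later removed in [16]. Neither paper compares the output with the optimum.

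Such a comparison was obtained by Barvinok [2] with a moment method. For two real weight tensors of order $k$ and any fixed $\gamma>0$, he approximates the largest absolute score within $\gamma n^{k/2}$ in polynomial time. Better ratios are known in special cases, for instance for the densest subhypergraph problem with $k=3$, where one of the two hypergraphs is complete [4]. To our knowledge the exponent $k/2$ has not been improved for real weights in any order $k\ge 2$, nor for general nonnegative weights in any order $k\ge3$.

In this paper we show that the multilinear approach of [15] leads to a better exponent. If the affinity tensor has rank $r$ as a matrix between the tuples of the two point sets, we find an assignment $X$ whose score satisfies

$$|S(X)|\ \ge\ \frac{\max_Y|S(Y)|}{O_k\big(\sqrt{r\,n^{k-1}}\big)}$$

with high probability (Theorem 4.2). The problems of [2, 11, 14] have $r=1$, and for them the comparison is as follows.

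| Weights | Order | Previous ratio | This paper |
|---|---|---|---|
| nonnegative | $2$ | $O(\sqrt n)$ [11] | $O(\sqrt n)$ |
| real | $2$ | $\gamma n$ [2] | $O(\sqrt n)$ |
| nonnegative or real | $3$ | $\gamma n^{3/2}$ [2] | $O(n)$ |
| nonnegative or real | $k\ge 4$ | $\gamma n^{k/2}$ [2] | $O(n^{(k-1)/2})$ |

We also prove two limitations. Under an average case hardness assumption, the exponent cannot be lowered even for unweighted hypergraphs. For signed scores, the corresponding statement without absolute values is false unless $\mathrm{NP}=\mathrm{RP}$.

## 2. Hypergraph Matching Formulation

Let $V$ and $V'$ be point sets with $|V|\le|V'|=n$. Adding points with zero affinities to $V$ does not change the problem, so we assume $|V|=n$. We write $M$ for the set of $n\times n$ permutation matrices and identify $X\in M$ with a bijection $\pi:V\to V'$.

A *correspondence* is a pair $a=(u,u')\in V\times V'$, with row $u$ and column $u'$. The matrix with a single one at $a$ is denoted $e_a$. Two correspondences *conflict* if they have the same row or the same column. In particular, a correspondence conflicts with itself.

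An affinity tensor $\mathcal F$ of order $k$ assigns a real number to each $k$-tuple of correspondences. Its multilinear form and its score are

$$F(x^1,\dots,x^k)=\sum_{a_1,\dots,a_k}\mathcal F_{a_1\dots a_k}\,x^1_{a_1}\cdots x^k_{a_k},\qquad S(X)=F(X,\dots,X).$$

We want to approximate

$$\|S\|=\max_{X\in M}|S(X)|.$$

For nonnegative affinities this is the usual matching problem.

The *flattening* of $\mathcal F$ is the $n^k\times n^k$ matrix with rows $(u_1,\dots,u_k)$, columns $(u'_1,\dots,u'_k)$ and entries $\mathcal F_{(u_1,u_1')\dots(u_k,u_k')}$. By the *rank* of $\mathcal F$ we always mean the rank of this matrix. A tensor of rank at most one has a score of the form

$$S(X)=\sum_{u\in V^k}A_u\,B_{\pi(u)},\tag{1}$$

where $\pi$ acts on each coordinate. We call (1) a *simple function of order $k$*. The weight tensors $A$ and $B$ are arbitrary. If they are adjacency tensors, then $S/k!$ counts common hyperedges. Matching hypergraphs with $r$ edge labels gives rank at most $r$.

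We use two elementary facts.

- Symmetrizing $\mathcal F$ leaves $S$ unchanged and multiplies the rank by at most $k!$.
- A simple function of order $j\ge0$ is also simple of order $j+1$: put $A'_{u,v}=A_u/n$ and $B'_{u',v'}=B_{u'}$. Up to symmetrization and scaling, this is the lifting of [15].

Throughout, $k$ is fixed, $r\ge1$, and

$$\Lambda_k(n,r)=\sqrt{\min\{r,n^{k-1}\}\cdot n^{k-1}}.$$

## 3. Mathematical Foundations for the Approximation Guarantee

We first bound the maximum of a multilinear form by a quantity that one block update can attain up to a constant. We then relate multilinear forms to the score. The blocks range over the set $M^\pm$ of *signed partial assignments*. These are the matrices with entries in $\{0,1,-1\}$ and at most one nonzero entry in each row and column. We write

$$\|F\|_\pm=\max_{x^1,\dots,x^k\in M^\pm}F(x^1,\dots,x^k).$$

Since $M^\pm=-M^\pm$, this is also the maximum of $|F|$.

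### 3.1. Peeling the Tensor and Bounding the Multilinear Form

**Definition 3.1 (Core).** A *core* of type $I$, where $\emptyset\ne I\subseteq[k]$, is a tuple of correspondences $T=(a_i)_{i\in I}$. Its *slice* $\mathcal F_T$ is the tensor of order $k-|I|$ obtained by fixing the $i$-th index of $\mathcal F$ to $a_i$ for all $i\in I$. Its *weight* is

$$n^{-(k-|I|)/2}\,\|\mathcal F_T\|_2,$$

where $\|\cdot\|_2$ is the Frobenius norm.

We decompose the tensor by the following *peeling*. Start with $\mathcal F^0=\mathcal F$. As long as $\mathcal F^{s-1}\ne0$, choose a core $T_s=(a^s_i)_{i\in I_s}$ of largest weight in $\mathcal F^{s-1}$, and call this weight $\psi_s$. Obtain $\mathcal F^s$ by setting to zero every entry $(b_1,\dots,b_k)$ for which some $b_i$ with $i\in I_s$ conflicts with $a_i^s$. Put

$$\Psi=\sum_s\psi_s.$$

Since $\psi_s>0$, the correspondence $a_i^s$ does not conflict with any correspondence chosen earlier for the same index $i$. For each $i$, the chosen correspondences therefore form a partial assignment, and the peeling has at most $kn$ steps. Each step sets whole rows and columns of the flattening to zero, so the rank never increases.

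**Lemma 3.2.** *If $\mathcal F$ has rank at most $r$, then $\|F\|_\pm\le 2k\,\Lambda_k(n,r)\,\Psi$.*

**Proof.** Fix $x^1,\dots,x^k\in M^\pm$. Call an entry $(b_1,\dots,b_k)$ *used* if $b_i$ lies in the support of $x^i$ for every $i$. Then $F(x^1,\dots,x^k)$ is at most the sum of the absolute values of the used entries. We bound the part of this sum that is removed in step $s$.

Every removed used entry has $b_i=b$ for some $i\in I_s$ and some $b$ in the support of $x^i$ that conflicts with $a_i^s$. There are at most $2k$ such pairs $(i,b)$. Fix one, and let $W$ be the flattening of the slice of $\mathcal F^{s-1}$ with $i$-th index $b$.

The matrix $W$ has size $n^{k-1}\times n^{k-1}$ and is a submatrix of the flattening of $\mathcal F^{s-1}$. Its rank is thus at most $\min\{r,n^{k-1}\}$. By the maximality of $\psi_s$,

$$\|W\|_2\le n^{(k-1)/2}\psi_s.$$

No two used entries of $W$ lie in the same row or column. The sum of their absolute values therefore equals $\langle W,\Pi\rangle$ for a signed partial permutation matrix $\Pi$. As $\Pi$ has operator norm at most one, this is at most the sum of the singular values of $W$. Hence

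$$\langle W,\Pi\rangle\le\sqrt{\operatorname{rank}W}\;\|W\|_2\le\Lambda_k(n,r)\,\psi_s.$$

Summing over the pairs $(i,b)$ and over $s$ proves the lemma. $\square$

The weight of a core is the standard deviation of its slice under random signed permutations. For a sparse slice, this deviation can come entirely from rare events. The next lemma shows that this does not happen for the cores chosen by the peeling.

**Lemma 3.3.** *Let $n\ge2$. Let $y^i$, $i\notin I_s$, be independent uniformly random permutation matrices whose nonzero entries are multiplied by independent uniform signs. Let $\xi_s$ be the value of $F$ with $e_{a_i^s}$ in the positions $i\in I_s$ and $y^i$ in the others. Then*

$$\mathbb E|\xi_s|\ge6^{-k}\psi_s.$$

**Proof.** By Hölder's inequality, every bounded random variable $\zeta$ that is not almost surely zero satisfies

$$\mathbb E|\zeta|\ge\frac{(\mathbb E\zeta^2)^{3/2}}{(\mathbb E\zeta^4)^{1/2}}.\tag{2}$$

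Let $j=k-|I_s|$, and let $W$ be the slice of $\mathcal F^{s-1}$ at $T_s$, so that $\psi_s^2=n^{-j}\|W\|_2^2$. Call an index $c=(c_i)_{i\notin I_s}$ *active* if each $c_i$ lies in the support of $y^i$, and put

$$Y=\sum_{c\text{ active}}W_c^2.$$

First condition on the permutations. Then $\xi_s$ is a polynomial of degree at most $j$ in the signs, with one monomial for each active index. Its coefficients are entries of $\mathcal F_{T_s}$. Since $W$ arises from $\mathcal F_{T_s}$ by setting entries to zero, the conditional second moment of $\xi_s$ is at least $Y$.

Bonami's inequality [18, Section 9.1] states that $\mathbb E\zeta^4\le9^j(\mathbb E\zeta^2)^2$ for every polynomial $\zeta$ of degree at most $j$ in independent uniform signs. Applying it and (2) conditionally, and then averaging, gives

$$\mathbb E|\xi_s|\ge3^{-j}\,\mathbb E\sqrt Y.\tag{3}$$

Each index is active with probability $n^{-j}$, so $\mathbb EY=\psi_s^2$. To bound $\mathbb EY^2$, fix $c$ and $J\subseteq[k]\setminus I_s$. The core obtained by extending $T_s$ with $c_J$ has weight at most $\psi_s$ in $\mathcal F^{s-1}$. This means that

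$$\sum_{c':\,c'_J=c_J}W_{c'}^2\le n^{-|J|}\|W\|_2^2.$$

If $c$ and $c'$ agree exactly on $J$, then both are active with probability at most $n^{-j}(n-1)^{-(j-|J|)}$. Using $n-1\ge n/2$, we get

$$\mathbb EY^2\le n^{-j}\|W\|_2^2\sum_J\Big(\frac2n\Big)^{j-|J|}n^{-|J|}\|W\|_2^2=3^j\psi_s^4.$$

Now (2) with $\zeta=\sqrt Y$ gives $\mathbb E\sqrt Y\ge3^{-j/2}\psi_s$. The claim follows from (3) and $3^{3/2}\le6$. $\square$

### 3.2. Equivalence of the Optimization Problems without Convexity

In [15], the multilinear problem is made equivalent to the matching problem by adding a large term that is constant on $M$. This preserves maximizers but not approximation ratios. Nor can we work with $F$ directly. A signed tensor can have $\|F\|_\pm>0$ although its score vanishes on $M$. We therefore center the tensor and pass the remainder to a problem of lower order.

In this subsection $k\ge2$, $n\ge8k^3$, and $\mathcal F$ is symmetric of rank at most $r$. Put

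$$\ell=\lfloor n/(8k^3)\rfloor.$$

Choose uniformly at random disjoint sets $R_1,\dots,R_k\subset V$ of size $\ell$, and independently such sets $R_1',\dots,R_k'\subset V'$. We call them the *reservoirs* and write $R$ and $R'$ for their unions. Let $U=V\setminus R$ and $U'=V'\setminus R'$, and let $M_0$ be the set of bijections $U\to U'$, viewed as $n\times n$ matrices. For $X\in M_0$ define

$$S_0(X)=\mathbb E_Z\,S(X+Z),$$

where $Z$ is a uniformly random bijection $R\to R'$. For functions on $M_0$, the symbol $\|\cdot\|$ denotes the maximal absolute value over $M_0$.

**Lemma 3.4.** *On average over the reservoirs, $\mathbb E\|S_0\|\ge\frac12\|S\|$.*

**Proof.** Identify $V'$ with $V$ so that $|S(\mathrm{Id})|=\|S\|$. Define a random permutation $\sigma$ as follows. It maps $R$ onto $R'$ by a uniform bijection, maps $R'\setminus R$ onto $R\setminus R'$ by an independent uniform bijection, and fixes all other points. Given the reservoirs and the restriction of $\sigma$ to $U$, the expectation of $S(\sigma)$ is a value of $S_0$. Hence

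$$|\mathbb ES(\sigma)|\le\mathbb E\|S_0\|.$$

The law of $\sigma$ is invariant under conjugation, and $\sigma$ moves at most $2k\ell$ points. Let $L=4k^2$. Since $2k\ell L\le n$, there are $L$ permutations with the cycle type of $\sigma$ and with pairwise disjoint supports. Conjugate all of them by the same independent uniform permutation. The resulting permutations $\sigma_1,\dots,\sigma_L$ have disjoint supports, and each has the law of $\sigma$.

Let $b_1,\dots,b_L$ be independent Bernoulli variables with mean $p$, and set

$$q(p)=\mathbb E\,S\Big(\mathrm{Id}+\sum_{l=1}^Lb_l(\sigma_l-\mathrm{Id})\Big).$$

The argument of $S$ is always a permutation matrix. Thus $q$ is a polynomial of degree at most $k$ with $|q|\le\|S\|$ on $[0,1]$. Markov's inequality for polynomials gives $|q'(0)|\le2k^2\|S\|$. On the other hand,

$$q'(0)=L\big(\mathbb ES(\sigma)-S(\mathrm{Id})\big).$$

It follows that $|\mathbb ES(\sigma)|\ge\frac12\|S\|$. $\square$

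Let $\mu_i$ and $\mu_i'$ be the uniform probability vectors on $R_i$ and $R_i'$. For a matrix $x$ supported on $U\times U'$, put

$$P_ix=\sum_{u\in U,\,u'\in U'}x_{uu'}\,(e_u-\mu_i)(e_{u'}-\mu_i')^T.$$

We define the *centered tensor* $\mathcal G$ on $(U\times U')^k$ by

$$\mathcal G_{a_1\dots a_k}=\begin{cases}F(P_1e_{a_1},\dots,P_ke_{a_k})&\text{if no two of }a_1,\dots,a_k\text{ conflict},\\0&\text{otherwise},\end{cases}$$

and denote its multilinear form by $G$.

**Lemma 3.5.** *The tensor $\mathcal G$ has rank at most $r$. There is a tensor $\mathcal H$ on $(U\times U')^{k-1}$ of rank $O_k(r)$ whose score $S_H$ satisfies*

$$S_0(X)=G(X,\dots,X)+S_H(X)\qquad\text{for all }X\in M_0.\tag{4}$$

*Both tensors can be computed from $\mathcal F$ in polynomial time.*

**Proof.** Applying the maps $P_i$ multiplies the flattening by one matrix on the left and one on the right. Removing conflicts sets to zero the rows and columns of the flattening that have a repeated coordinate. Neither operation increases the rank.

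For (4), first let $\mathcal F$ have rank one, with weights $A$ and $B$. For $X\in M_0$ with bijection $\pi$, consider the four quantities

$$S_0(X),\qquad\sum_{u\in U^k}A_uB_{\pi(u)},\qquad F(P_1X,\dots,P_kX),\qquad G(X,\dots,X).$$

We show that consecutive ones differ by a sum of $O_k(1)$ simple functions on $M_0$ of order less than $k$. The *pattern* of a tuple records which of its coordinates are equal.

1. Split the sum defining $S(X+Z)$ according to the set $J$ of coordinates in $U$ and the pattern of the remaining tuple $w$, which has entries in $R$. The tuple $Z(w)$ is uniform among the tuples with entries in $R'$ that have this pattern. So each part contributes
$$\sum_{u\in U^J}\Big(\sum_wA_{u,w}\Big)\Big(\operatorname*{avg}_{w'}B_{\pi(u),w'}\Big)$$
to $S_0(X)$, where $w$ and $w'$ range over the given pattern. This is simple of order $|J|$. The part with $J=[k]$ is the second quantity.

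2. Viewing $A$ and $B$ as multilinear forms, the third quantity equals
$$\sum_{u\in U^k}A(e_{u_1}-\mu_1,\dots,e_{u_k}-\mu_k)\;B(e_{\pi(u_1)}-\mu_1',\dots,e_{\pi(u_k)}-\mu_k').$$
Expand this into $4^k$ terms. The term containing no $\mu_i$ or $\mu_i'$ is the second quantity. In every other term, some index $u_i$ occurs in at most one of the two factors. Since $\pi$ is a bijection $U\to U'$, this index can be summed out independently of $\pi$. What remains is simple of order $k-1$.

3. The fourth quantity is the sum in item 2 restricted to tuples $u$ with distinct coordinates. Each of the other patterns contributes a simple function whose order is its number of distinct coordinates, which is less than $k$.

Lifting all these functions to order $k-1$ and adding them with the appropriate signs gives $\mathcal H$. Each summand arises by applying one explicit linear map to $A$ and one to $B$. For general $\mathcal F$, apply the same maps to the two sides of the flattening. By linearity (4) remains true, and each of the $O_k(1)$ summands has rank at most $r$. $\square$

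The purpose of the centering is that every value of $G$ is reflected in the score of an actual matching.

**Proposition 3.6.** *Let $c_k=(64k^5)^{-k}$. Given $x^1,\dots,x^k\in M^\pm$ supported on $U\times U'$, one can sample in polynomial time an assignment $X\in M$ with*

$$\mathbb E|S(X)|\ge c_k\,|G(x^1,\dots,x^k)|.$$

**Proof.** The construction has three steps.

1. Color the points of $U$ and $U'$ independently and uniformly with the colors $1,\dots,k$. Let $\tilde x^i$ consist of the entries of $x^i$ whose row and column both have color $i$. A nonzero entry of $\mathcal G$ involves $k$ distinct rows and $k$ distinct columns. Therefore
$$\mathbb E\,G(\tilde x^1,\dots,\tilde x^k)=k^{-2k}\,G(x^1,\dots,x^k).$$

2. We have $n\le16k^3\ell$. By partitioning its positive and its negative entries, write each $\tilde x^i$ as a signed sum of $32k^3$ partial assignments with entries in $\{0,1\}$ and at most $\ell$ ones each. Empty parts are allowed. Choose one part $z^i$ uniformly, independently for each $i$. By multilinearity,
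$$\mathbb E|G(z^1,\dots,z^k)|\ge(32k^3)^{-k}\,|G(\tilde x^1,\dots,\tilde x^k)|.$$
The matrices $z^i$ use disjoint rows and disjoint columns, so
$$G(z^1,\dots,z^k)=F(P_1z^1,\dots,P_kz^k).$$

3. Give each entry $(u,u')$ of $z^i$ a partner row $w\in R_i$ and a partner column $w'\in R_i'$. Do this by uniformly random injections, independently for rows and columns and for all $i$. Put
$$D_i=\sum_{(u,u')\in z^i}(e_u-e_w)(e_{u'}-e_{w'})^T.$$
Given the $z^i$, these matrices are independent, and $\mathbb ED_i=P_iz^i$.

No two of the correspondences $(u,w')$ and $(w,u')$ from step 3 conflict, so some $X^\emptyset\in M$ contains them all. Adding $D_i$ replaces those of block $i$ by $(u,u')$ and $(w,w')$. Hence

$$X^J=X^\emptyset+\sum_{i\in J}D_i\in M\qquad\text{for every }J\subseteq[k].$$

Since $F$ is symmetric, the polarization identity gives

$$\sum_{J\subseteq[k]}(-1)^{k-|J|}S(X^J)=k!\,F(D_1,\dots,D_k).$$

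The expectation of the right side over step 3 is $k!\,G(z^1,\dots,z^k)$. We output $X^J$ for a uniformly random $J$. Given the $z^i$, its expected absolute score is at least $2^{-k}|G(z^1,\dots,z^k)|$. The product of the three losses is $c_k$. $\square$

We obtain the following counterpart of [15, Theorem 3.4]. It holds up to constants that depend only on $k$, and it requires no convexity.

**Theorem 3.7.** *With the expectation taken over the reservoirs,*

$$\tfrac12\|S\|\ \le\ \mathbb E\big(\|G\|_\pm+\|S_H\|\big)\ \le\ \big(1+2c_k^{-1}\big)\|S\|.$$

**Proof.** By (4) we have $\|S_0\|\le\|G\|_\pm+\|S_H\|$, so Lemma 3.4 gives the first inequality. Proposition 3.6 shows that $\|G\|_\pm\le c_k^{-1}\|S\|$. Finally, (4) and $\|S_0\|\le\|S\|$ give $\|S_H\|\le\|S\|+\|G\|_\pm$. $\square$

**Discussion.** Several of the tools above have precedents. Randomizing some blocks of a multilinear form, optimizing the rest and polarizing is the method of Khot and Naor [8] on the cube. He, Li and Zhang [7] use multilinear relaxation and polarization under quadratic constraints. Passing to a maximal core in order to spread out what remains is an idea from work on sunflowers [1, 10]. Families of disjoint swaps were used by Bollobás and Scott [3] to prove discrepancy bounds for pairs of hypergraphs. Markov's inequality along disjoint blocks appears in Nisan and Szegedy [17].

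The gain over [2] comes from collecting many disjoint cores instead of using the second moment of the whole score. Lemma 3.2 pays for slices of order $k-1$ rather than for a tensor of order $k$. The block update below then adds the contributions of the cores in absolute value.

## 4. Approximation Algorithms for Hypergraph Matching

The first algorithm maximizes a multilinear form over signed partial assignments. The second calls it once for each order and returns a matching. Neither needs to know the rank or a factorization of the tensor.

### 4.1. The Multilinear Form via One Linear Assignment Problem

With all other blocks fixed, maximizing $F$ over one block in $M^\pm$ is a linear assignment problem. One applies the Hungarian method [9] to the absolute values of the coefficients and then chooses the signs.

> **Algorithm 1: Block update from peeled cores**
>
> **Input:** a tensor $\mathcal F$ of order $k$. If $\mathcal F=0$, return any tuple.
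> **Output:** $x^1,\dots,x^k\in M^\pm$.
>
> 1. Peel $\mathcal F$. Choose a type $I$ maximizing $\sum_{s:I_s=I}\psi_s$, and choose $i_0\in I$.
> 2. For $i\notin I$, let $x^i$ be an independent uniformly random signed permutation matrix.
> 3. For $i\in I\setminus\{i_0\}$, let $x^i=\sum_{s:I_s=I}\varepsilon_{i,s}\,e_{a_i^s}$ with independent uniform signs $\varepsilon_{i,s}$.
> 4. Let $x^{i_0}$ maximize $F$ over $M^\pm$ with the other blocks fixed.

**Theorem 4.1.** *Let $n\ge2$ and let $\mathcal F$ have rank at most $r$. Algorithm 1 runs in polynomial time, and*

$$\mathbb E\,F(x^1,\dots,x^k)\ \ge\ 12^{-k}\,\Psi\ \ge\ \frac{\|F\|_\pm}{2k\,12^k\,\Lambda_k(n,r)}.$$

**Proof.** The peeling has at most $kn$ steps, each requiring $O_k(n^{2k})$ arithmetic operations. The other steps are also polynomial.

Below, $s$ ranges over the cores of type $I$. Let $\xi_s$ be as in Lemma 3.3, with the matrices drawn in step 2. Since the correspondences chosen for one index do not conflict, the matrices in step 3 lie in $M^\pm$, and so does

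$$\hat x=\sum_s\operatorname{sign}(\xi_s)\Big(\prod_{i\in I\setminus\{i_0\}}\varepsilon_{i,s}\Big)e_{a^s_{i_0}}.$$

Insert $\hat x$ in position $i_0$ and expand $F$ in the blocks of $I$. The term that takes core $s_i$ in block $i$ carries the factor

$$\prod_{i\in I\setminus\{i_0\}}\varepsilon_{i,s_i}\,\varepsilon_{i,s_{i_0}}.$$

This factor has mean one if all $s_i$ are equal and mean zero otherwise. The mean of $F$ over the signs of step 3 is therefore $\sum_s|\xi_s|$.

Step 4 does at least as well as $\hat x$. There are fewer than $2^k$ types, so Lemma 3.3 gives

$$\mathbb E\,F(x^1,\dots,x^k)\ge6^{-k}\sum_{s:I_s=I}\psi_s\ge12^{-k}\Psi.$$

The second inequality of the theorem is Lemma 3.2. $\square$

### 4.2. The Matching Score via a Sequence of Lower Order Problems

By Theorem 3.7, it suffices to treat the centered form $G$ and the lower order score $S_H$. A good solution for $S_H$ may have a small score $S_0$ because $G$ cancels it. In that case it is a good solution for $G$, and Proposition 3.6 applies to it. We write $\operatorname{Round}(x^1,\dots,x^k)$ for the random assignment of that proposition.

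> **Algorithm 2: Matching by descent in the order**
>
> **Input:** a tensor $\mathcal F$ of order $k$.
> **Output:** $X\in M$.
>
> 1. If $k=1$, return a maximizer of $|S|$, found by two linear assignment problems. If $n<8k^3$, return one found by enumeration.
> 2. Symmetrize $\mathcal F$, draw the reservoirs, and compute $\mathcal G$ and $\mathcal H$.
> 3. Run Algorithm 1 on $\mathcal G$ to obtain $x^1,\dots,x^k$.
> 4. Run Algorithm 2 on $\mathcal H$ to obtain $Y\in M_0$.
> 5. Form the three assignments
> $$\operatorname{Round}(x^1,\dots,x^k),\qquad\operatorname{Round}(Y,\dots,Y),\qquad Y+Z,$$
> where $Z$ is a uniformly random bijection $R\to R'$. Return the one with the largest $|S|$.

**Theorem 4.2.** *For every $k\ge1$ there is a constant $C_k$ such that the following holds for every real tensor $\mathcal F$ of order $k$ and rank at most $r$. Write $\Lambda=\Lambda_k(n,r)$.*

1. *Algorithm 2 runs in polynomial time and returns an assignment $X\in M$.*
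2. *Its output satisfies*
$$\mathbb E|S(X)|\ \ge\ \frac{\|S\|}{C_k\,\Lambda}.$$
3. *For $0<\eta<1$, the best of $\lceil2C_k\Lambda\ln(1/\eta)\rceil$ independent runs satisfies $|S(X)|\ge\|S\|/(2C_k\Lambda)$ with probability at least $1-\eta$.*

**Proof.** There is at most one recursive call for each order, and every other step is polynomial. This proves the first statement.

We prove the second statement by induction on $k$. The cases in step 1 are solved exactly. Otherwise let $v=\mathbb E|S(X)|$. Proposition 3.6 and the definition of $S_0$, applied to the three candidates, give

$$\mathbb E\,G(x^1,\dots,x^k)\le\frac v{c_k},\qquad\mathbb E|G(Y,\dots,Y)|\le\frac v{c_k},\qquad\mathbb E|S_0(Y)|\le v.\tag{5}$$

By Lemma 3.5, the tensors $\mathcal G$ and $\mathcal H$ have rank $O_k(r)$ for every choice of the reservoirs. Theorem 4.1, applied conditionally on the reservoirs, and the first inequality in (5) give

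$$\mathbb E\|G\|_\pm\le O_k(\Lambda)\,v.$$

By (4) and the other two inequalities in (5),

$$\mathbb E|S_H(Y)|\le(1+c_k^{-1})\,v.$$

We have $\Lambda_{k-1}(|U|,O_k(r))=O_k(\Lambda)$. The induction hypothesis, again applied conditionally, therefore gives

$$\mathbb E\|S_H\|\le O_k(\Lambda)\,\mathbb E|S_H(Y)|\le O_k(\Lambda)\,v.$$

Theorem 3.7 now shows that $\|S\|\le O_k(\Lambda)\,v$, which is the second statement.

Finally, $|S(X)|\le\|S\|$ always holds. By the second statement, one run reaches $\|S\|/(2C_k\Lambda)$ with probability at least $1/(2C_k\Lambda)$. This implies the third statement. $\square$

Let $\bar S$ denote the mean of $S$ over $M$.

**Corollary 4.3.** *For fixed $k$, the following ratios are achieved in randomized polynomial time.*

1. *$O(n^{(k-1)/2})$ for the maximum number of common hyperedges of two $k$-uniform hypergraphs, and more generally for the largest absolute value of (1) with real $A$ and $B$.*
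2. *$O(\sqrt{r\,n^{k-1}})$ for $\max S$ with a nonnegative affinity tensor of rank at most $r$.*
3. *$O(\sqrt{r\,n^{k-1}})$ for $\max|S-\bar S|$ with a real affinity tensor of rank at most $r$.*

**Proof.** Since $\Lambda\le n^{k-1}$, polynomially many runs suffice without knowledge of $r$. The first two statements are then special cases of Theorem 4.2. The mean $\bar S$ can be computed term by term, and a constant is a simple function. So $S-\bar S$ is the score of a tensor of rank at most $r+1$, which gives the third statement. $\square$

For nonnegative third order tensors, the output can be used as the starting point of the ascent method of [15]. That method does not decrease the score, so it retains the guarantee.

The affinities in [15] have the form $\exp(-\gamma\|f-f'\|_2^2)$, with features $f,f'\in\mathbb R^d$. Suppose that $\gamma\|f\|_2^2\le K$ for all features of both point sets. Truncating the series of $\exp(2\gamma\langle f,f'\rangle)$ at degree $O(K+\log(1/\eta))$, where $\eta\le1/2$, changes each entry by at most $\eta$ and each score by at most $\eta n^k$. The truncated tensor has rank $O_d((K+\log(1/\eta))^d)$. For fixed $K$ and $d$, we thus lose only a polylogarithmic factor and an inverse polynomial additive term. This argument does not cover sparsification by nearest neighbors, which can increase the rank.

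## 5. Lower Bounds

In this section $k\ge2$. We examine first the exponent in Theorem 4.2 and then the absolute value.

### 5.1. Correlated Random Hypergraphs

Let $p=n^{-(k-1)/2}$ and $\rho=n^{-\delta}$ with fixed $0<\delta<1/4$. We compare two distributions on pairs $(A,B)$ of $k$-uniform hypergraphs on $[n]$.

- Under $\mathbb Q$, all hyperedges of $A$ and $B$ are present independently with probability $p$.
- Under $\mathbb P$, a uniform permutation $\pi$ is drawn. Given $\pi$, the pairs $(A_e,B_{\pi(e)})$ are independent, with Bernoulli$(p)$ marginals and correlation $\rho$.

**Assumption 5.1.** *For every fixed $\delta\in(0,1/4)$, no randomized polynomial time test distinguishes $\mathbb P$ from $\mathbb Q$ with error probabilities tending to zero.*

**Theorem 5.2.** *Under Assumption 5.1, for every $\varepsilon>0$, no randomized polynomial time algorithm approximates the maximum number of common hyperedges within $n^{(k-1)/2-\varepsilon}$.*

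**Proof.** We may assume $\varepsilon<1/2$, and we take $\delta=\varepsilon/2$.

Under $\mathbb Q$, the number of common hyperedges of a fixed assignment is binomial with mean $\binom nkp^2\le n$. By the Chernoff bound, it is at least $t\ge6n$ with probability at most $2^{-t}$. A union bound over $n!$ assignments shows that the optimum is at most $2n\log_2n$ with high probability.

Under $\mathbb P$, the number of common hyperedges of $\pi$ is binomial with mean at least $\binom nk\rho p$. The optimum is therefore $\Omega(n^{(k+1)/2-\delta})$ with high probability. An algorithm with the stated ratio, repeated if necessary, finds an assignment with $\Omega(n^{1+\varepsilon/2})$ common hyperedges. This distinguishes the two distributions. $\square$

Assumption 5.1 is unproved. The following calculation supports it by ruling out polynomial tests of degree up to a power of $n$, in the usual variance sense. For graphs the calculation appears in [5, 12], and it carries over directly.

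**Proposition 5.3.** *Every polynomial $\phi$ of degree at most $D=n^{\delta/k}$ in the hyperedge indicators satisfies*

$$|\mathbb E_{\mathbb P}\phi-\mathbb E_{\mathbb Q}\phi|^2\le O_k(n^{-\delta})\,\operatorname{Var}_{\mathbb Q}\phi$$

*for all sufficiently large $n$.*

**Proof.** For sets $E,E'$ of hyperedges, let $\chi_{E,E'}$ be the product of the standardized indicators of $E$ in $A$ and of $E'$ in $B$. These functions form an orthonormal basis under $\mathbb Q$, and

$$\mathbb E_{\mathbb P}\chi_{E,E'}=\rho^{|E|}\Pr[\pi(E)=E'].$$

An orbit consisting of $N$ edge sets of size $m$ contributes $N^2(\rho^m/N)^2=\rho^{2m}$ to the sum of the squares of these expectations. There are at most $(km)^{km}$ such orbits. By the Cauchy–Schwarz inequality, the claim follows from

$$\sum_{1\le m\le D}\big((kD)^k\rho^2\big)^m=O_k(n^{-\delta}).\qquad\square$$

### 5.2. Signed Scores without Absolute Values

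For signed affinities, Corollary 4.3 finds a large deviation from the mean but does not prescribe its direction. Prescribing the direction makes the problem harder by a polynomial factor.

**Theorem 5.4.** *Let $0<\varepsilon<1$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial time algorithm finds, with probability at least $1/2$ for every tensor of rank at most $n^\varepsilon$, an assignment $X$ with*

$$S(X)-\bar S\ \ge\ n^{-(k-1-\varepsilon)}\Big(\max_{Y\in M}S(Y)-\bar S\Big).\tag{6}$$

**Proof.** We reduce from deciding whether a graph $\Gamma$ on $t$ vertices has a clique of size $\omega+1$, where $\omega\ge1$ and $t$ is large. Put

$$Q(z)=2\sum_{\{i,j\}\in\Gamma}z_iz_j-\Big(1-\frac1\omega\Big)\Big(\sum_iz_i\Big)^2.$$

The Motzkin–Straus theorem [13] states that $Q\le0$ on the nonnegative orthant if there is no such clique. If $K$ is such a clique, then $Q(\mathbf 1_K)=(\omega+1)/\omega>1$.

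Let $m=t^{\lceil2/\varepsilon\rceil}$ and $n=m^2$, so that $t^2\le n^{\varepsilon/2}$. Choose disjoint sets $U_1,\dots,U_t\subset[n]\setminus[k-2]$ of size $m$, and define

$$z_i(X)=\sum_{u,u'\in U_i}X_{uu'},\qquad S(X)=Q(z(X))\prod_{j=1}^{k-2}X_{jj}.$$

This is the score of a tensor of order $k$ and rank at most $t^2$.

A uniform permutation fixes $1,\dots,k-2$ with probability $O_k(n^{2-k})$. The sum $\sum_iz_i$ counts the chosen correspondences in a fixed set of size $tn$. Conditionally on that event, its second moment is therefore $O_k(t^2)$. Since $|Q(z)|\le(\sum_iz_i)^2$ for $z\ge0$, we obtain

$$|\bar S|=O_k(n^{2-k+\varepsilon/2}).$$

If there is no clique of size $\omega+1$, then $S\le0$ on $M$. If $K$ is such a clique, take a permutation that fixes $[k-2]$ and the sets $U_i$ with $i\in K$ pointwise, and swaps the other sets $U_i$ with unused points. This is possible because $2tm+k\le n$. Its score is $Q(m\mathbf 1_K)\ge n$. In this case (6) implies

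$$S(X)\ge n^{2-k+\varepsilon}-|\bar S|>0.$$

A positive score thus certifies the clique, and one is found with probability at least $1/2$ whenever the clique exists. $\square$

## 6. Conclusion and Outlook

Optimizing multilinear forms over assignments gives a guarantee relative to the global optimum, in addition to monotonic ascent. Two weighted hypergraphs of order $k$ can be matched within a factor $O(n^{(k-1)/2})$ of the largest absolute score. This improves Barvinok's ratio by a factor of order $\sqrt n$ in every order, and it extends the $O(\sqrt n)$ ratio for quadratic assignment to real weights.

The upper bound is unconditional, whereas the optimality of its exponent rests on Assumption 5.1. A proof from a worst case assumption remains to be found. We also do not show that the factor $\sqrt r$ is necessary, and our bound depends on the size of the larger point set. For applications with many outliers, the next question is the best ratio as a function of the two sizes separately.
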